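# From the Missing Mass to Arbitrary Priors: Sharp Concentration of the Optimal Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The missing mass is twice the generalization error of an optimal learner whose target labels are independent coin tosses. We show that the optimal generalization error concentrates, at most sample sizes, in every classification problem. For any input distribution, any prior on the target, $q$ labels and any bounded loss, the probability of a deviation $\epsilon$, averaged over the sample sizes up to $N$, is $O(\epsilon^{-2}\sqrt{\ln(q/\epsilon)/N})$. We prove a lower bound that matches in all three parameters. The worst-case fluctuation of the optimal binary classification error is therefore of order $(\ln N/N)^{1/4}$. For the logarithmic loss we show that it is of order $N^{-1/3}$.

## 1 INTRODUCTION

The missing mass $M_n$ is the probability of the letters that do not occur in an i.i.d. sample of size $n$. It is also a generalization error. If every letter carries an independent fair label, an optimal learner memorizes the sample and guesses elsewhere, and its error is $M_n/2$. Concentration of $M_n$ thus says that, in this problem, almost all training sets are equally useful.

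One would like to know whether this is true of learning in general. If $R_n$ is the error of an optimal learner and $\theta$ is the target, the aim is to bound

$$\mathbb P\big(|R_n-\mathbb E[R_n\mid\theta]|\ge\epsilon\big)\tag{1}$$

without restricting the inputs, the hypothesis class or the prior. In the statistical mechanics of learning this property is called *self-averaging*. It is the reason for describing a learner by its mean learning curve (Seung et al., 1992).

McAllester and Schapire (2000) proved that the missing mass concentrates. Their bounds were sharpened by McAllester and Ortiz (2003), who also treated histogram rules, and then by Berend and Kontorovich (2013) and Ben-Hamou et al. (2017). For general priors, Haussler et al. (1994) bounded expected errors. Results on typical behaviour concern structured high-dimensional models (Barbier et al., 2019; Barbier and Panchenko, 2022).

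Khanloo and Haffari (2015) proposed a method meant to reach beyond the missing mass. One replaces a heterogeneous variable by a regulated one, applies a standard inequality, and pays a compensation gap. Their stated exponent, of order $n\epsilon/\ln(1/\epsilon)$, cannot hold, because $\sqrt n(M_n-\mathbb EM_n)$ has a nondegenerate normal limit for the uniform law on $n$ letters (Weiss, 1958). Skorski (2020) pointed to a gap in their proof. We use none of their results, but we follow their plan.

In this paper we determine, up to universal constants, the worst case of (1) averaged over the sample size. To our knowledge, even the fact that it tends to zero for arbitrary priors is new.

Section 2 fixes the setting and Section 3 states the results. Section 4 develops the tools and Section 5 contains the proofs. Section 6 compares the bounds with earlier work.

## 2 PRELIMINARIES

A learning problem consists of distributions $(P_\theta)$ on a space $\mathcal Z$, a prior on the *teacher* $\theta$, a set of actions and a loss $\ell(a,z)\in[0,1]$. All maps are jointly measurable. Our only structural assumption is that there are a probability measure $\nu$ and a number $q\ge2$ with

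$$P_\theta\le q\,\nu\quad\text{for all }\theta.\tag{2}$$

In *classification with $q$ labels*, $z=(x,y)$ and the input $x$ has an arbitrary law $\mu$ common to all teachers. The teacher specifies an arbitrary conditional law for the label $y$. Then (2) holds with $\nu=\mu\times\text{uniform}$. Condition (2) also covers bounded densities and bounded regression functions in Gaussian noise.

The teacher is drawn from the prior, and $Z_1,Z_2,\dots$ are then i.i.d. from $P_\theta$. We write $Z^n=(Z_1,\dots,Z_n)$, and $\mathbb P_\theta,\mathbb E_\theta$ for conditioning on $\theta$. The risk of an action is $R(a)=\int\ell(a,z)\,dP_\theta(z)$.

A learner $A_n$ is a possibly randomized map from $Z^n$ to actions. It may depend on the problem but not on $\theta$. Put

$$R_n=R(A_n),\qquad \bar R_n=\mathbb E_\theta R_n,\qquad r_n=\inf_{A_n}\mathbb ER_n,\qquad \Delta_N=\frac1N\sum_{n=1}^N(\mathbb ER_n-r_n).$$

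The Bayes risk $r_n$ is nonincreasing. The learner is *Bayes-optimal* if $\mathbb ER_n=r_n$ for all $n$. The letters $c,C$ denote positive universal constants that may change from line to line.

We use the following standard results (Boucheron et al., 2013; Feller, 1971).

**[Hoeffding]** If $S$ is the mean of $w$ i.i.d. variables in $[0,1]$, then $\mathbb Ee^{\lambda(S-\mathbb ES)}\le e^{\lambda^2/(8w)}$ for all real $\lambda$. Each tail of $S-\mathbb ES$ at distance $t$ is at most $e^{-2wt^2}$.

**[Bernstein, Berry–Esseen]** Let $S$ be a sum of independent centered variables bounded in absolute value by $b$, with $\operatorname{Var}S=V$. Then $\mathbb P(|S|\ge t)\le2e^{-t^2/(2V+2bt/3)}$. The distribution function of $S/\sqrt V$ is within $Cb/\sqrt V$ of the standard normal one.

**[Efron–Stein]** If $f$ is a symmetric function of $n$ i.i.d. variables and $g$ is a function of the first $n-1$, then $\operatorname{Var}f\le n\,\mathbb E(f-g)^2$.

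## 3 MOTIVATIONS AND MAIN RESULTS

### 3.1 The Obstacle and the Approach

Heterogeneity is far more severe for a general prior than for the missing mass. The risk need not be a sum over letters, and one example can change it by a constant.

Consider a uniformly random parity of $d$ uniform bits. At $n=d$ the optimal error is $0$ with constant probability and at least $1/4$ with constant probability. Some sample sizes must therefore be excepted, and we average over $n$, as in the pinning argument of Montanari (2008). We must also center given $\theta$, since a prior can mix easy and hard teachers.

Our approach is to regulate the learner. We show that, with about $\epsilon^{-1}\sqrt{n\ln(q/\epsilon)}$ spare examples, a typical sample can be made as useful as a lucky one, up to $\epsilon$. A fluctuation of size $\epsilon$ then forces the optimal learning curve to fall by about $\epsilon$ within that many steps. This fall plays the role of the compensation gap, and it can occur only about $1/\epsilon$ times.

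### 3.2 Main Results

Consider the function

$$\psi(N,\epsilon,q)=\frac1{\epsilon^2}\sqrt{\frac{\ln(q/\epsilon)}{N}}.$$

**Theorem 1.** *For any problem satisfying (2), any learner, any $N\ge1$ and any $0<\epsilon\le1$,*

$$\frac1N\sum_{n=1}^N\mathbb P\big(|R_n-\bar R_n|\ge\epsilon\big)\le C\,\psi(N,\epsilon,q)+\frac{C\Delta_N}{\epsilon}.$$

*The last term vanishes for a Bayes-optimal learner.*

**Theorem 2.** *For all integers $q\ge2$ and $N\ge C\ln q$ and all $0<\epsilon\le c$, there is a finite classification problem with $q$ labels and the zero-one loss in which every Bayes-optimal learner satisfies*

$$\frac1N\sum_{n=1}^N\mathbb P\big(|R_n-\bar R_n|\ge\epsilon\big)\ge c\min\{1,\psi(N,\epsilon,q)\}.$$

**Corollary 1.** *In the setting of Theorem 1,*

$$\frac1N\sum_{n=1}^N\mathbb E|R_n-\bar R_n|\le C\Big(\frac{\ln(qN)}N\Big)^{1/4}+C\Delta_N.$$

*For $N\ge C\ln q$, Bayes-optimal classifiers attain the first term up to a constant in the worst case.*

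In classification, let $p_n(y\mid x)$ be the posterior predictive probability of the label $y$ at the input $x$, given $Z^n$. The distribution of these probabilities over the inputs is also self-averaging.

**Corollary 2.** *In binary classification let $F_n=\int\varphi(p_n(1\mid x))\,d\mu(x)$, where $\varphi$ is concave and 1-Lipschitz on $[0,1]$. Then*

$$\frac1N\sum_{n=1}^N\mathbb E|F_n-\mathbb E_\theta F_n|\le C\Big(\frac{\ln(2N)}N\Big)^{1/4}.$$

The logarithmic loss has a different exponent.

**Theorem 3.** *In classification with $q$ labels let $R_n=-\int\ln p_n(y\mid x)\,dP_\theta(x,y)$. For any input distribution and any prior,*

$$\frac1N\sum_{n=1}^N\mathbb E|R_n-\bar R_n|\le\frac{C\ln q}{N^{1/3}}.$$

*For every $q\ge2$ and $N\ge C$ there is a problem in which the left side is at least $cN^{-1/3}\ln q$.*

## 4 REVERSE HYPERCONTRACTIVITY AND REGULATED LEARNERS

### 4.1 An Inequality for Erasures

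We first prove a relative of the reverse hypercontractive inequality of Mossel et al. (2013). The device of removing the unknown law from the kernel by means of a dominating measure is due to Liu et al. (2018), who refined the blowing-up method of Ahlswede et al. (1976). Nair and Wang (2017) studied reverse hypercontractivity for the binary erasure channel.

Our kernel erases examples much more often than it replaces them. This is what produces the sharp dependence on $\epsilon$ and $q$.

In this subsection $0<\kappa<1$, $L\ge3$, $\gamma=\kappa/(2L)$ and $\sigma=e^{2-L}$.

**Lemma 1. [Scalar Bound]** For all $u\ge0$,

$$h(u):=(\kappa+(1-\kappa)u)^{-\gamma}+(1-\kappa)u^\gamma+\kappa-2\le\kappa\gamma\sigma u.$$

*Proof.* Put $v=\kappa+(1-\kappa)u$. Then $h(1)=0$ and $h'(u)=\gamma(1-\kappa)(u^{\gamma-1}-v^{-\gamma-1})$.

For $0<u\le1$ we have $v\ge u^{1-\kappa}$ and $(1-\kappa)(1+\gamma)\le1-\gamma$. Hence $h'\ge0$, and $h\le0$ on $[0,1]$.

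For $1<u\le e^{L-1}$ we have $\frac{\ln u}{1-1/u}\le1+\ln u\le L$. Therefore

$$v/u=1-\kappa(1-1/u)\le1-2\gamma\ln u\le u^{-2\gamma}.$$

This gives $v^{1+\gamma}\le u^{1-\gamma}$, so $h'\le0$ and $h\le0$ on this interval.

For $u\ge e^{L-1}$ we have $v\le u$, and $u^{\gamma-1}\ln u$ is decreasing. Thus

$$h'(u)\le\gamma u^{\gamma-1}(1-u^{-2\gamma})\le2\gamma^2u^{\gamma-1}\ln u\le2\gamma^2L\,e^{3/2-L}\le\kappa\gamma\sigma.$$

Integrating from $e^{L-1}$ completes the proof. ∎

Adjoin an erasure symbol $*$ to $\mathcal Z$. For a probability measure $P\le q\nu$ define

$$\bar P=\kappa\delta_*+(1-\kappa)P,\qquad T(z,\cdot)=\kappa\delta_*+(1-\kappa)\delta_z+\kappa\sigma q\,\nu.$$

The kernel $T$ has total mass $1+\kappa\sigma q$ and does not depend on $P$. We write $P[f]=\int f\,dP$.

**Lemma 2. [Erasure]** If $f$ is a positive function on $(\mathcal Z\cup\{*\})^m$, bounded away from $0$ and $\infty$, then

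$$P^m\big[(T^{\otimes m}f)^{-\gamma}\big]\cdot\bar P^m[f^\gamma]\le1.$$

*Proof.* Let $m=1$. By homogeneity we may assume $f(*)+\sigma P[f]=1$. Since $q\nu\ge P$, we have $Tf(z)\ge\kappa+(1-\kappa)f(z)$. Also $f(*)^\gamma\le1-\gamma\sigma P[f]$ by concavity. Lemma 1 gives

$$P[(Tf)^{-\gamma}]+\bar P[f^\gamma]\le2+P[h(f)-\kappa\gamma\sigma f]\le2.$$

So the product of the two terms is at most $1$.

For the induction step put $G(y,z')=(T^{\otimes(m-1)}f(y,\cdot))(z')^{-\gamma}$. The harmonic mean

$$H(g)=1/\bar P[1/g]=\min\{\bar P[\phi^2g]:\bar P[\phi]=1\}$$

is increasing and concave in $g$. Using in turn the case $m=1$, concavity and the induction hypothesis,

$$P^m[(T^{\otimes m}f)^{-\gamma}]\le\int H(G(\cdot,z'))\,dP^{m-1}(z')\le H\Big(\int G(\cdot,z')\,dP^{m-1}(z')\Big)\le\frac1{\bar P^m[f^\gamma]}.\qquad∎$$

### 4.2 Regulating a Learner

The next lemma is a PAC-Bayesian estimate of a familiar kind (Catoni, 2007).

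**Lemma 3. [Exponential Weights]** Let $\rho$ be a fixed distribution on actions, and let $\hat R$ be the empirical risk on $w$ examples. Draw $a$ from $\hat\rho\propto e^{-\lambda\hat R}\rho$, where $\lambda>0$. For $0<\gamma\le1/2$,

$$\mathbb E_\theta e^{\gamma\lambda R(a)}\le\rho[e^{-\lambda R}]^{-\gamma}\,e^{\gamma\lambda^2/(4w)}.$$

*Proof.* Let $\tilde\rho\propto e^{-\lambda R}\rho$, $U=\rho[e^{\lambda(R-\hat R)}]$ and $V=\tilde\rho[e^{\lambda(\hat R-R)}]$. Jensen's inequality gives $\rho[e^{-\lambda\hat R}]\ge\rho[e^{-\lambda R}]/V$, and then

$$\hat\rho[e^{\gamma\lambda R}]\le\hat\rho[e^{\lambda R}]^\gamma\le\big(UV/\rho[e^{-\lambda R}]\big)^\gamma.$$

By the inequalities of Hölder and Hoeffding, $\mathbb E_\theta(UV)^\gamma\le(\mathbb E_\theta U\,\mathbb E_\theta V)^\gamma\le e^{\gamma\lambda^2/(4w)}$. ∎

**Lemma 4. [Regulation]** Let $0<\epsilon\le1/2$ and $L=2+\ln(q/\epsilon^2)$. For every learner $A$ on $n$ examples and every integer $w\ge1$, there is a learner $A'$ on $n+2w$ examples such that, for all $\theta$ and all real $x$,

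$$\mathbb P_\theta(R(A')\ge x+\epsilon)\;\mathbb P_\theta(R(A)\le x)\le2\exp\Big(-\frac{w^2\epsilon^2}{8(n+w)L}\Big).$$

*Proof.* Put $m=n+w$, $\kappa=w/(2m)$ and $\lambda=2w\epsilon$. Then $\gamma=w/(4mL)$ and $\sigma q=\epsilon^2$.

Extend $A$ to words $y\in(\mathcal Z\cup\{*\})^m$ by running it on the first $n$ unerased entries. If there are fewer than $n$, it outputs a fixed action.

Given $Z^m$, let $\rho$ be the law of $A(y)$ when the $y_i$ are drawn independently from $T(Z_i,\cdot)/(1+\kappa\epsilon^2)$. The learner $A'$ applies the rule of Lemma 3 to $\rho$ and the remaining $w$ examples.

Fix $\theta$ and let $f(y)$ be the mean of $e^{-\lambda R(A(y))}$ over the internal randomness of $A$. Then

$$\rho[e^{-\lambda R}]=(1+\kappa\epsilon^2)^{-m}\,T^{\otimes m}f(Z^m).$$

Under $\bar P_\theta^m$ the number of erasures has mean $w/2$, so it is at most $w$ with probability at least $1/2$. Together with Jensen's inequality this gives $\bar P_\theta^m[f^\gamma]\ge\frac12\mathbb E_\theta e^{-\gamma\lambda R(A)}$. Lemmas 2 and 3 now yield

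$$\mathbb E_\theta e^{\gamma\lambda R(A')}\;\mathbb E_\theta e^{-\gamma\lambda R(A)}\le2\exp\Big(\gamma m\kappa\epsilon^2+\frac{\gamma\lambda^2}{4w}\Big)=2e^{3\gamma w\epsilon^2/2}.$$

By Markov's inequality, the product of probabilities in the statement is at most $e^{-\gamma\lambda\epsilon}$ times this, which equals $2e^{-\gamma w\epsilon^2/2}$. ∎

The last tool says that a nearly optimal learner is seldom beaten by any member of a short list, even one chosen with knowledge of $\theta$.

**Lemma 5. [Compensation]** Let $0<\epsilon\le1$. For each $n\le N$, take a list of at most $N^2$ learners that use only $Z^n$, one of which is $A_n$. Let $R_n^*$ be the smallest risk among their outputs, and put $G_n=(R_n-R_n^*-\epsilon)_+$. Then

$$\sum_{n=1}^N\mathbb EG_n\le N\Delta_N+C\epsilon^{-2}\ln(2N).$$

*Proof.* Test the outputs on $v=\lceil8\epsilon^{-2}\ln(2N^3)\rceil$ further examples. With probability at least $1-1/N$, all empirical risks are within $\epsilon/4$ of the true risks.

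Switch from the output of $A_n$ to the empirical minimizer if the latter is empirically better by more than $\epsilon/2$. On the event above, the resulting risk is at most $\min\{R_n,R_n^*+\epsilon\}=R_n-G_n$. This procedure is a learner on $n+v$ examples, so

$$r_{n+v}\le\mathbb ER_n-\mathbb EG_n+1/N.$$

Sum over $n$ and use $\sum_n(r_n-r_{n+v})\le v$. ∎

## 5 PROOF OF THE MAIN RESULTS

### 5.1 Proof of Theorem 1: Deviation Bound

Let $c_n=c_n(\theta)$ be the smallest of the lower medians of $R_1,\dots,R_n$ under $\mathbb P_\theta$. Put $c_n=1$ for $n\le0$ and $c_n=0$ for $n>N$. This sequence is nonincreasing. For $0<\epsilon\le1/2$ and $L=2+\ln(q/\epsilon^2)$ we shall prove

$$\frac1N\sum_{n=1}^N\mathbb E\big(|R_n-c_n|-2\epsilon\big)_+\le C\Big(\frac1\epsilon\sqrt{\frac LN}+\frac{\ln(2N)}{\epsilon^2N}+\Delta_N\Big).\tag{3}$$

For integers $s\ge1$ put $w_s=2\lceil\epsilon^{-1}\sqrt{8NL(s+3)}\rceil$. Whenever $k\ge1$ and $k+w_s\le N$, Lemma 4 gives a learner $A_{k,s}$ on the first $k+w_s$ examples with

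$$\mathbb P_\theta(R(A_{k,s})\ge x+\epsilon)\;\mathbb P_\theta(R_k\le x)\le e^{-s}/4\quad\text{for all }\theta,x.\tag{4}$$

The list at time $n$ consists of $A_n$ and all $A_{k,s}$ with $k+w_s\le n$. This condition forces $k<N$ and $s\le N$, so Lemma 5 applies. Put $g_n=\mathbb E_\theta G_n$, and $g_n=0$ for $n>N$.

We need one elementary fact. If $b_s\ge0$ and $\mathbb P(X>b_s)\le e^{-s}$ for all $s\ge1$, then

$$\mathbb EX_+\le\sum_{s\ge1}e^{1-s}b_s.\tag{5}$$

Indeed, the first index with $X\le b_s$ equals $s$ with probability at most $e^{1-s}$.

*Upper deviations.* If $n>w_s$, apply (4) with an index $k\le n-w_s$ whose median is $c_{n-w_s}$, and with $x=c_{n-w_s}$. This gives

$$\mathbb P_\theta(R_n^*>c_{n-w_s}+\epsilon)\le e^{-s}.$$

The same bound is trivial if $n\le w_s$. Since $R_n\le R_n^*+\epsilon+G_n$, inequality (5) gives

$$\mathbb E_\theta(R_n-c_n-2\epsilon)_+\le g_n+\sum_{s\ge1}e^{1-s}(c_{n-w_s}-c_n).\tag{6}$$

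*Lower deviations.* Choose $x\ge0$ with $\mathbb P_\theta(R_n<x)\le e^{-s}\le\mathbb P_\theta(R_n\le x)$, and put $m=n+w_s$.

Suppose $m\le N$. By (4), $R_m^*\le x+\epsilon$ with probability at least $3/4$. Also $R_m\ge c_m$ with probability at least $1/2$. Both hold with probability at least $1/4$, and then $G_m\ge c_m-x-2\epsilon$. Hence

$$x\ge c_m-2\epsilon-4g_m.$$

This is trivial if $m>N$. As $R_n\ge x$ with probability at least $1-e^{-s}$, inequality (5) gives

$$\mathbb E_\theta(c_n-R_n-2\epsilon)_+\le\sum_{s\ge1}e^{1-s}\big(c_n-c_{n+w_s}+4g_{n+w_s}\big).\tag{7}$$

*Summation.* Sum (6) and (7) over $n$. For each $s$, the differences of $c$ telescope to at most $w_s$ in each sum. The total is therefore at most $C\sqrt{NL}/\epsilon+C\sum_ng_n$. Averaging over $\theta$ and applying Lemma 5 proves (3).

Theorem 1 is trivial for $\epsilon<N^{-1/4}$, so assume $\epsilon\ge N^{-1/4}$. If $|R_n-\bar R_n|\ge\epsilon$, then one of $|R_n-c_n|$ and $|\bar R_n-c_n|$ is at least $\epsilon/2$. The inequalities of Markov and Jensen give

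$$\mathbb P(|R_n-\bar R_n|\ge\epsilon)\le\frac8\epsilon\,\mathbb E\big(|R_n-c_n|-\epsilon/4\big)_+.$$

Apply (3) with $\epsilon/8$ in place of $\epsilon$. In this range its middle term is at most a constant times its first term. ∎

### 5.2 Proof of Theorem 2: Optimality

We construct a teacher that is learned in about $1/\beta$ stages. Each stage lowers the error by about $\beta$, yet an example carries only about $\beta^2$ nats of information on that step. Rare labels deliver this information in large lumps, which makes the time of the step very uncertain.

The construction is a superposition code (Cover, 1972). Its analysis uses threshold decoding and the soft-covering argument of Han and Verdú (1993).

Let $\beta\le\beta_0$, where $\beta_0$ is a small universal constant. Put $\Lambda=\ln(q/\beta)$ and assume $\beta^4N\ge\Lambda$. Set

$$J=2\lfloor1/(20\beta)\rfloor,\qquad K=1/\beta,\qquad W=\sqrt{N\Lambda}/\beta.$$

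Then $\Lambda\beta^{-3}\le W\le\beta N$. We call a quantity *negligible* if it is at most $Ce^{-c/\beta}$.

**Step 1: a label and its hints.** We define $Y\in\{0,\dots,q-1\}$ and hints $U_0,\dots,U_J$. Let $U_0$ be a fair bit. Given $U_0$ and $Y$, the pairs $(U_{2t-1},U_{2t})$ are independent.

- If $U_0=0$, then $Y$ is a fair bit and $U_{2t}$ is Bernoulli$(\beta)$, independently of $Y$. The hint $U_{2t-1}$ equals $Y$ if $U_{2t}=1$, and is an independent fair bit otherwise.
- If $U_0=1$, then $Y=0$ with probability $1-\beta$, and otherwise $Y$ is uniform on the other labels. Here $U_{2t}=0$. The hint $U_{2t-1}$ is set to $Y$ with probability $\phi=\beta/\Lambda$, and to $0$ otherwise.

Let $V_l=(U_0,\dots,U_l)$ and $\pi_l(y\mid V_l)=\mathbb P(Y=y\mid V_l)$. Let $\mathrm{err}_l=1-\mathbb E\max_y\pi_l(y\mid V_l)$, which is nonincreasing in $l$. Define

$$\iota_l=\ln\frac{\pi_l(Y\mid V_l)}{\pi_{l-1}(Y\mid V_{l-1})},\qquad I_l=\mathbb E\iota_l\ge0.$$

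We claim that $|\iota_l|\le\Lambda+1$ and

$$\begin{aligned}l\text{ odd:}&\quad I_l\le C\beta^2,\quad c\beta^2\Lambda\le\operatorname{Var}\iota_l\le C\beta^2\Lambda,\quad \mathrm{err}_{l-1}-\mathrm{err}_l\ge\beta/5;\\ l\text{ even:}&\quad I_l\ge\beta/4,\quad\operatorname{Var}\iota_l\le C\beta.\end{aligned}\tag{8}$$

If $V_{2t-2}$ determines $Y$, then $\iota_{2t-1}=\iota_{2t}=0$. For either value of $U_0$, the opposite event has conditional probability at least $(1-\beta)^{J/2}\ge0.95$. We condition on that event.

If $U_0=0$, then $Y$ is still fair. The variable $\iota_{2t-1}$ equals $\ln(1\pm\beta)$ with probabilities $(1\pm\beta)/2$, and $\iota_{2t-1}+\iota_{2t}=U_{2t}\ln2$. The odd hint lowers the conditional error by $\beta/2$.

If $U_0=1$, then $\iota_{2t}=0$, and the conditional probability $\alpha$ of $Y\ne0$ lies in $[\beta/2,\beta]$. With probability $\alpha\phi$ the hint is nonzero and $\iota_{2t-1}=\ln((q-1)/\alpha)\in[\Lambda-1,\Lambda+1]$. Otherwise $-2\phi\le\iota_{2t-1}\le2\beta\phi$.

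Taking first and second moments in the two cases proves (8).

**Step 2: the learning problem.** Put $N_l=N/2+4l\beta N$. Take a rooted tree of depth $J$ in which each vertex of depth $l-1$ has $\lceil e^{N_lI_l}\rceil$ children. Write $|u|$ for the depth of $u$, and $B_l$ for the number of vertices of depth $l$.

An input $X$ assigns a value $V_u(X)$ to each vertex $u$. The value at the root has the law of $V_0$. Given the value of a vertex of depth $l-1$, its children receive independent values from the conditional law of $V_l$ given $V_{l-1}$.

The teacher $\theta$ is a uniform leaf, and the label has law $\pi_J(\cdot\mid V_\theta(X))$. Let $\theta_l$ be the ancestor of $\theta$ at depth $l$. The values along this path, together with the label, have the law of Step 1. We will use repeatedly that, for fixed $y$, the quantity $\pi_{|u|}(y\mid V_u)$ is a martingale down each branch.

The score of a vertex on $m$ examples is

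$$S(u)=\sum_{i\le m}\ln\pi_{|u|}(Y_i\mid V_u(X_i))-\ln B_{|u|}.$$

Fix an odd $j$ and an integer $n\in[N_j-W,N_j]$. Put $k=\lceil\beta^{-3}\rceil\le W$, and define the events

$$\begin{aligned}\mathcal D_d&=\{S(\theta_d)\ge S(\theta_l)+K\text{ for all }l<d\}&&\text{with }m=n,\\ \mathcal H_d&=\{S(\theta_l)\le S(\theta_d)-K\text{ for all }l>d\}&&\text{with }m=n+k.\end{aligned}$$

Their probabilities are the same for every teacher. We claim that, for a universal $c_0>0$,

$$\mathbb P(\mathcal D_{j-1}^c)\text{ and }\mathbb P(\mathcal H_j^c)\text{ are negligible},\qquad\mathbb P(\mathcal D_j)\ge c_0,\qquad\mathbb P(\mathcal H_{j-1})\ge c_0.\tag{9}$$

For either value of $m$ we have $N/2\le m\le N$ and $|m-N_j|\le W\le\beta N$. The increment $\Gamma_l=S(\theta_l)-S(\theta_{l-1})$ is a constant plus a sum of $m$ independent copies of $\iota_l$. Its mean is within $1$ of $(m-N_l)I_l$.

Put $H=\beta^2N$. Since $H^2/(N\beta\Lambda)\ge1/\beta$ and $H/\Lambda\ge1/\beta$, Bernstein's inequality shows that all $\Gamma_l$ are within $H/4$ of their means, outside an event of negligible probability.

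For $l\ne j$ we have $|m-N_l|\ge3\beta N$. So outside that event, for $l<j$,

$$\Gamma_l\ge H/2-1\quad(l\text{ even}),\qquad\Gamma_l\ge-H/4-1\quad(l\text{ odd}).$$

The same bounds hold for $-\Gamma_l$ when $l>j$. Since $j\pm1$ are even and $H/4-2\ge K$, summing outward from $j$ proves the first part of (9).

The increment $\Gamma_j$ has standard deviation of order $\beta\sqrt{N\Lambda}\ge\Lambda/\beta$. Both $K$ and $|\mathbb E\Gamma_j|$ are at most $C\beta\sqrt{N\Lambda}$, and the Berry–Esseen error is at most $C\beta$. Hence each of the events $\Gamma_j\ge K$ and $\Gamma_j\le-K$ has probability bounded below by a universal constant. This proves the rest of (9).

**Step 3: an upper bound on the Bayes risk.** Using $n$ examples, accept a vertex $u$ if $S(u)\ge S(a)+K$ for every proper ancestor $a$. The root is always accepted. Predict with $\arg\max_y\pi_{|u|}(y\mid V_u(x))$ for a deepest accepted vertex $u$.

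Suppose that $u$ leaves the path of $\theta$ at $\theta_l$. Given that path's values and the labels, the martingale property shows that $e^{S(u)-S(\theta_l)}$ has mean $B_l/B_{|u|}$. So $u$ is accepted with probability at most $e^{-K}B_l/B_{|u|}$.

For each pair $(l,|u|)$ there are at most $B_{|u|}/B_l$ such vertices. A vertex off the path is therefore accepted with probability at most $J^2e^{-K}$.

The predictor attached to $\theta_d$ has risk $\mathrm{err}_d$. With $\delta=\mathrm{err}_{j-1}-\mathrm{err}_j\ge\beta/5$, statement (9) gives

$$r_n\le\mathrm{err}_{j-1}-c_0\delta+\text{negligible}.\tag{10}$$

**Step 4: a lower bound for every learner.** We claim that, for $d<J$ and $\eta>0$,

$$\mathbb P(\mathcal H_d,\ R_n\le\mathrm{err}_d-\eta)\le2e^{-k\eta^2/2}+\sqrt{Je^{-K}}.\tag{11}$$

Condition on $\theta_d=a$. Let $\mathbb Q$ be the law of $n+k$ examples whose labels are drawn from $\pi_d(\cdot\mid V_a(X_i))$ instead. For $u$ below $a$ put $L_u=e^{S(u)-S(a)}B_{|u|}/B_d$. For a leaf $v$, $L_v$ is the density of the sample under teacher $v$ with respect to $\mathbb Q$.

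Let $F$ be the average of $L_v\mathbf 1_{\mathcal H_d(v)}$ over the leaves below $a$, where $\mathcal H_d(v)$ is the event $\mathcal H_d$ written for the teacher $v$. Let $\mathcal G$ be generated by the labels and the values $V_a(X_i)$. The martingale property gives $\mathbb E_{\mathbb Q}[L_u\mid\mathcal G]=1$, and hence $\mathbb E_{\mathbb Q}[F\mid\mathcal G]\le1$.

Two terms of $F$ are independent given $\mathcal G$ if the last common ancestor of their leaves is $a$. If it is a vertex $u$ of depth $l>d$, the mean of their product is at most

$$\mathbb E_{\mathbb Q}\big[L_u^2\,\mathbf 1\{S(u)\le S(a)-K\}\big]\le e^{-K}B_l/B_d.$$

Such pairs form a fraction at most $B_d/B_l$ of all pairs. Thus $\mathbb E_{\mathbb Q}\operatorname{Var}_{\mathbb Q}(F\mid\mathcal G)\le Je^{-K}$. For any event $E$ determined by the sample and the learner's randomness, it follows that

$$\mathbb P(E\cap\mathcal H_d\mid\theta_d=a)=\mathbb E_{\mathbb Q}[F\mathbf 1_E]\le\mathbb Q(E)+\sqrt{Je^{-K}}.$$

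Let $E$ be the event that the output of $A_n$ has empirical error at most $\mathrm{err}_d-\eta/2$ on the last $k$ examples. Under $\mathbb Q$ every classifier has error at least $\mathrm{err}_d$. Hoeffding's inequality therefore bounds both $\mathbb Q(E)$ and $\mathbb P(E^c,\,R_n\le\mathrm{err}_d-\eta)$ by $e^{-k\eta^2/2}$. This proves (11).

**Step 5: the fluctuations.** Let the learner be Bayes-optimal. Put $\eta=c_0\delta/4$, so that the right side of (11) is negligible. Define

$$E_-=\{R_n\le\mathrm{err}_{j-1}-2\eta\},\qquad E_+=\{R_n>\mathrm{err}_{j-1}-\eta\}.$$

By (9) and (11) with $d=j$, we have $R_n>\mathrm{err}_j-\eta$ outside an event of negligible probability. In that case $R_n\ge\mathrm{err}_{j-1}-2\eta-\delta\mathbf 1_{E_-}$. Comparing expectations with (10) gives $\mathbb P(E_-)\ge c_0/4$.

For each teacher, $|R_n-\bar R_n|\ge\eta/2$ holds throughout one of $E_-$ and $E_+$. By (9) and (11) with $d=j-1$,

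$$\mathbb P(|R_n-\bar R_n|\ge\eta/2)\ge\mathbb E\big[\mathbb P_\theta(E_-)\mathbb P_\theta(E_+)\big]\ge c_0\mathbb P(E_-)-\mathbb P(\mathcal H_{j-1}\setminus E_+)\ge c_0^2/8.$$

The $J/2$ intervals $[N_j-W,N_j]$ are disjoint and lie in $[1,N]$. With $c_1=c_0/40$ we obtain

$$\frac1N\sum_{n=1}^N\mathbb P(|R_n-\bar R_n|\ge c_1\beta)\ge\frac{cW}{\beta N}=c\,\psi(N,\beta,q).$$

Finally, let $\beta_*$ solve $\beta_*^4N=\ln(q/\beta_*)$, and take $\beta=\max\{\epsilon/c_1,\beta_*\}$. The hypotheses of the theorem ensure $\beta\le\beta_0$. If $\beta=\beta_*$, then $\psi(N,\beta,q)=1$. Otherwise $\psi(N,\beta,q)\ge c\,\psi(N,\epsilon,q)$. ∎

### 5.3 Proof of the Corollaries

Let $\epsilon=(\ln(qN)/N)^{1/4}$. We may assume $\epsilon\le1/2$ for the upper bounds, and (3) gives

$$\frac1N\sum_{n=1}^N\mathbb E|R_n-c_n|\le C\epsilon+C\Delta_N.\tag{12}$$

Since $\mathbb E|R_n-\bar R_n|\le2\mathbb E|R_n-c_n|$, this proves the bound in Corollary 1. Sharpness follows from Theorem 2 at a small constant multiple of $\epsilon$.

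For Corollary 2, take as actions the posterior predictions $a(x)\in[0,1]$ produced by finite samples. With $\varphi'$ a supergradient in $[-1,1]$, use the loss

$$\ell(a,(x,y))=\varphi(a(x))+\varphi'(a(x))(y-a(x)).$$

Its range has length at most $3$, so (12) applies after rescaling. By concavity the action $p_n(1\mid\cdot)$ is Bayes-optimal, and $F_n=\mathbb E[R_n\mid Z^n]$.

Let $w=\lceil\sqrt N\rceil$. For $n>w$, let $h_n$ be the empirical risk of the output of $A_{n-w}$ on $Z_{n-w+1},\dots,Z_n$. Since $h_n$ is a function of $Z^n$, we have $\mathbb E|R_n-F_n|\le2\mathbb E|R_n-h_n|$. Moreover,

$$\mathbb E|R_n-h_n|\le\mathbb E|R_n-c_n|+\mathbb E(c_{n-w}-c_n)+\mathbb E|R_{n-w}-c_{n-w}|+Cw^{-1/2}.$$

Average over $n$. The second term and the indices $n\le w$ contribute at most $Cw/N$. Hence the average of $\mathbb E|F_n-c_n|$ is at most $C\epsilon$. Centering at $\mathbb E_\theta F_n$ instead costs a factor $2$. ∎

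### 5.4 Proof of Theorem 3: Logarithmic Loss

**Upper bound.** Here $r_n=\mathbb ER_n$ is a conditional entropy. It is nonincreasing and at most $\ln q$.

Let $(X',Y')$ be a block of $w$ fresh examples, and let $p(Y'\mid X',Z^n)$ be its joint posterior predictive probability. Define

$$\Phi_n=\mathbb E\big[-\ln p(Y'\mid X',Z^n)\ \big|\ \theta,Z^n\big].$$

The regulated variable is $\Phi_n/w$. For independent fair labels, it replaces the weight $\mu_i$ of each unseen letter by $(1-(1-\mu_i)^w)/w\le\min\{\mu_i,1/w\}$. It is thus a general form of the thresholding proposed by Khanloo and Haffari.

The chain rule gives $\mathbb E\Phi_n\ge wr_{n+w}$. The ratio $\Xi=\prod_ip_n(Y_i'\mid X_i')/p(Y'\mid X',Z^n)$ has mean at most $1$, and $\Phi_n-wR_n=\mathbb E[\ln\Xi\mid\theta,Z^n]$. So $\mathbb E(\Phi_n-wR_n)_+\le1$, and

$$\mathbb E|R_n-\Phi_n/w|\le r_n-r_{n+w}+2/w.\tag{13}$$

By Bayes' rule,

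$$\frac{p(Y'\mid X',Z^n)}{p(Y'\mid X',Z^{n-1})}=\frac{p(Y_n\mid X_n,Z^{n-1},X',Y')}{p(Y_n\mid X_n,Z^{n-1})}.$$

Put $\xi_k=-\ln p_k(Y\mid X)$ for one fresh example $(X,Y)$. The inequalities of Efron–Stein and Jensen, together with exchangeability, give

$$\mathbb E\operatorname{Var}(\Phi_n\mid\theta)\le n\,\mathbb E(\Phi_n-\Phi_{n-1})^2\le n\,\mathbb E(\xi_{n-1+w}-\xi_{n-1})^2.\tag{14}$$

Since $\mathbb P(\xi_k>\ln q+t)\le e^{-t}$, the numbers $v_k=\mathbb E(2+\xi_k)^2$ are at most $C\ln^2q$.

For $k<l$ let $D=\xi_l-\xi_k$. Bayes' rule gives $\mathbb E[e^D\mid X,Y,Z^k]\le1$. We also have $D\ge-\xi_k$, and $e^t-1-t\ge t^2/(2+x)$ whenever $x\ge0$ and $t\ge-x$. Therefore $\mathbb ED^2\le-\mathbb E[(2+\xi_k)D]$, which rearranges to

$$\mathbb E(\xi_l-\xi_k)^2\le v_k-v_l.$$

By telescoping, the average of (14) over $n\le N$ is at most $Cw\ln^2q$. Together with (13) this gives

$$\frac1N\sum_{n=1}^N\mathbb E|R_n-\bar R_n|\le\frac{2w\ln q}N+\frac4w+\frac{C\ln q}{\sqrt w}.$$

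Take $w=\lceil N^{2/3}\rceil$.

**Lower bound.** Let $\mathbb F$ be a field whose size is the largest power of two not exceeding $q$. Put $k=\lceil N^{1/3}\rceil$ and $d_j=\lceil jN/(2k^2)\rceil$ for $1\le j\le k$.

With probability $1/2$ the input is a dummy with a known label. Otherwise it is $(j,x)$, with the block $j$ uniform and $x$ uniform in $\mathbb F^{d_j}$. Its label is $\langle\theta_j,x\rangle$, where the $\theta_j\in\mathbb F^{d_j}$ are independent and uniform.

If $\rho_j$ is the rank of the sample inputs in block $j$, then

$$R_n=\frac{\ln|\mathbb F|}{2k}\sum_{j=1}^k\big(1-|\mathbb F|^{\rho_j-d_j}\big).$$

This does not depend on $\theta$, so $\bar R_n$ is a constant.

Let $N/2\le n\le N$ and $j=\lceil nk/N\rceil$, so that $d_j=n/(2k)+O(k)$. Condition on the examples in the other $k-1$ blocks. With probability at least $3/4$, the number of remaining examples is within $\sqrt N$ of its mean.

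In that case the number of examples in block $j$ is binomial, with mean $d_j+O(k)$ and variance of order $k^2$. It is smaller than $d_j$ with probability at least $c$, and then the $j$th summand is at least $1/2$. It is larger than $d_j$ with probability at least $c$. Then the rank is full, and the summand is $0$, with probability at least $1/2$.

The other summands are fixed by the conditioning. Hence $\mathbb E|R_n-\bar R_n|\ge c(\ln q)/k$ for every such $n$. ∎

## 6 CONCLUSIONS

The error of an optimal or nearly optimal learner is self-averaging at most sample sizes, whatever the input distribution and the prior. Theorems 1 and 2 give the exact worst-case order of the averaged deviation probability. No dimension or complexity measure enters the bound.

For the missing mass itself, the specialized inequalities cited in Section 1 remain stronger. They give sub-Gaussian tails at scale $n^{-1/2}$ for every $n$. Theorem 2 shows that both features fail for general priors: the scale becomes $(\ln N/N)^{1/4}$ and the tails become polynomial.

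The closest general result we know is that of Barbier and Panchenko (2022). They prove concentration of all multioverlaps of the signal under a product prior, symmetry among coordinates and concentration of the free energy, after adding side observations. In our setting, $\int(2p_n(1\mid x)-1)^k\,d\mu$ is the posterior mean of the overlap of $k$ predictors drawn from the posterior. Every polynomial on $[0,1]$ is a difference of concave Lipschitz functions, so Corollary 2 shows that these means concentrate with none of those assumptions and no perturbation. Their theorem concerns a different overlap and also controls fluctuations within the posterior, so neither result contains the other.

It remains open to determine which property of a loss fixes its exponent, which is $1/4$ for the zero-one loss and $1/3$ for the logarithmic loss.
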